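# Distribution oblivious, sub-Gaussian risk minimization with a single call to ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) loses its exponential confidence guarantees when the losses are heavy-tailed. The known general remedies apply a nonlinear mean estimator to each hypothesis, which destroys the structure of the optimization problem. Devroye, Lerasle, Lugosi and Oliveira (2016) asked whether sub-Gaussian risk minimization, valid at many confidence levels at once, is possible at low computational cost. We answer this question for general loss classes, measuring cost by the number of calls to a weighted ERM oracle.

We show that one sort and one call suffice after a burn-in that depends on the distribution. The algorithm knows neither the confidence level nor anything about the distribution. For every Donsker class with bounded means, its risk estimates obey the Gaussian concentration inequality up to a factor $1+o(1)$, for all failure probabilities $\delta$ down to any prescribed $e^{-o(n)}$. We also prove that the burn-in is unavoidable: a learner that is sub-Gaussian on all instances needs $\delta^{-\Omega(1)}/n$ calls, even if it knows $\delta$ and the variance. Finally, we determine, up to a logarithmic factor, the extra error that oracle-efficient learners incur during the burn-in.

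## 1 Introduction

Risk minimization is a basic problem of statistical learning. Given a class $\mathcal F$ of loss functions and $n$ samples from an unknown distribution, the learner must find a member of $\mathcal F$ with nearly minimal expected loss. The natural target is an excess risk of order

$$E_n+\sigma\sqrt{\frac{\log(2/\delta)}{n}}\tag{1}$$

with probability $1-\delta$. Here $E_n$ is the expected uniform deviation of the empirical risks, and $\sigma^2$ is the largest variance in the class. Such a guarantee is called *sub-Gaussian*.

ERM misses this target when the losses are heavy-tailed. Minimizing a median-of-means estimate of the risk attains it [15]. However, that estimate is tuned to $\delta$ and is nonlinear in the loss. A convex problem becomes nonconvex, and an ERM solver no longer applies. Devroye et al. [9, Section 8] posed the resulting open problem: can ERM be replaced by a computationally cheap method that is sub-Gaussian for heavy-tailed classes, in the manner of their multiple-$\delta$ mean estimators?

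We approach this problem through an idea that Kagrecha, Nair and Jagannathan [12] introduced for best arm identification. They project samples onto an interval that widens with $n$. This makes their algorithms *distribution oblivious*, at the price of guarantees that start only beyond a distribution dependent sample size. We project the whole loss vector of each sample, onto a ball whose radius depends on both $n$ and the rank of the sample. The result is a reweighting of the data, so it is linear in the loss.

Our contributions are as follows.

* After a burn-in, a single call to weighted ERM attains (1), with the Gaussian leading constants, simultaneously for all $\delta$ down to any prescribed $e^{-o(n)}$ (Theorems 1 and 2). Convexity is preserved, and fast rates follow (Theorem 3).
* Without a burn-in, attaining (1) takes $\delta^{-\Omega(1)}/n$ oracle calls (Corollary 1). This lower bound uses no complexity assumption.
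* For every tail bound on the envelope of the class, we identify the term that oracle-efficient learners must add to (1), up to a logarithmic factor. Truncation attains it (Theorems 4 and 5).

Related work and notation come next. Section 2 develops the concentration inequality, and Section 3 presents the algorithm and the lower bound. Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

**Related Literature**

For a single mean, the sharp constant is attained by $\delta$-dependent estimators of Catoni [5] and of Lee and Valiant [14]. Estimators that are sharp at many levels appear in [9], for bounded kurtosis and $\log(1/\delta)=o(n^{2/3})$, and in [18], for $p>2$ moments and a smaller polynomial range. No $\delta$-free estimator is sub-Gaussian uniformly over all distributions of finite variance [9].

For classes of functions, Brownlees, Joly and Lugosi [4] minimize Catoni's estimator. Later procedures use median-of-means and its relatives [13, 15, 17], trimmed means [19], or generic chaining [2]; see also the recent preprint [1]. Some of these, notably [17], cover a range of confidence levels. They rely on nonlinear scalar estimators and do not reduce the problem to ERM.

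Combining solutions computed on disjoint blocks is cheap [11, 16], but it multiplies the complexity term by a power of $\log(1/\delta)$. Polynomial-time sub-Gaussian methods exist for Euclidean mean estimation and some regression problems. We refer to [7], which also gives evidence of computational barriers for covariance estimation. We know of no earlier oracle-efficient sub-Gaussian method for general Donsker classes, and of no oracle lower bound for (1).

Several of our tools are borrowed. Shrinking vectors according to their norm, at one fixed level, is the method of Catoni and Giulini [6]. Lemma 1 and Theorem 4 are routine versions of this idea for general classes. Measuring cost by optimization oracle calls follows Hazan and Koren [10]. Lemma 2 is an entropy argument of Csiszár [8].

**Preliminaries**

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure. Write $Pf=\mathbb E f(X)$ and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$. Define

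$$E_n(\mathcal F)=\mathbb E\|P_n-P\|_{\mathcal F},\qquad \sigma^2(\mathcal F)=\sup_{f\in\mathcal F}\operatorname{Var}f(X),\qquad \mathcal E(\hat f)=P\hat f-\inf_{f\in\mathcal F}Pf .$$

We drop the argument $\mathcal F$ when it is clear. To avoid measurability issues, we assume that classes are pointwise separable on a set of full $P$-measure.

An *envelope* of $\mathcal F$ is a measurable function $F$, finite almost surely, with $|f|\le F$ for all $f\in\mathcal F$. It is a property of the loss class and is available to the learner. We use two conditions.

* **C1:** $0<\sigma(\mathcal F)<\infty$.
* **C2:** $t^2P(F>t)\to0$ as $t\to\infty$.

Condition **C2** is weaker than $PF^2<\infty$. If $\mathcal F$ is $P$-Donsker and $\sup_f|Pf|<\infty$, then $\sigma(\mathcal F)<\infty$ and $F=\sup_f|f|$ satisfies **C2**. In that case also $\sqrt nE_n\to\mathbb E\|G\|_{\mathcal F}$, where $G$ is the limiting Gaussian process [21, Lemmas 2.3.9 and 2.3.11].

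An *oracle call* specifies a finitely supported real function $c$, and receives a minimizer over $\mathcal F$ of $\langle c,f\rangle=\sum_xc(x)f(x)$. The weights may have either sign and need not sit on sample points. We assume that minimizers exist. If no explicit envelope is at hand, two single-point calls compute $\sup_f|f(x)|$.

A *$Q$-call learner* sees the sample and the envelope, and accesses $\mathcal F$ only through at most $Q\ge 1$ adaptive calls. It may randomize, and its other computations are unrestricted. An output outside $\mathcal F$ has infinite excess risk.

## 2 Uniform Concentration

In this section, we construct a weighted empirical measure that concentrates uniformly over a heavy-tailed class. We start with the effect of a fixed truncation level.

**Lemma 1.** *Let $\mathcal F$ have envelope $F$ and $\sigma<\infty$. Let $u\ge0$ satisfy $p_u:=P(F>u)\le1/2$, and put*

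$$S_u=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n(f(X_i)-Pf)\,\mathbf 1\{F(X_i)\le u\}\Big| .$$

*For $0<k\le n$ and $0<\gamma\le1$, with probability at least $1-e^{-k}$,*

$$S_u\le(1+\gamma)E_n+\sigma\sqrt{\frac{2k}n}+\frac1\gamma\Big(\frac{3uk}n+9\sigma\sqrt{p_u}\Big).$$

The proof is in Appendix A. Under **C2**, the right level at confidence $e^{-k}$ lies slightly below $\sqrt{n/k}$, so it depends on $k$. A level $n^q$ with $q<1/2$, as in [12], is suited to very large $k$. Its bias, however, can exceed $n^{-1/2}$.

We therefore use many levels at once. Sort the sample so that $F(X_{[1]})\ge\dots\ge F(X_{[n]})$. Given a scale $a>0$ and an integer $1\le K\le n$, define

$$\tau_r=a\sqrt{\frac{n}{\min(r,K)}},\qquad w_r=\min\Big(1,\frac{\tau_r}{F(X_{[r]})}\Big),\qquad \hat P_n=\frac{\sum_rw_r\,\delta_{X_{[r]}}}{\sum_rw_r},\tag{2}$$

with $w_r=1$ if $F(X_{[r]})=0$. For $a=1$ and $K\approx n^{1-2q}$, all but the top $K$ samples are truncated at $n^q$. The samples of highest rank are given more room.

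**Theorem 1.** *Let $0<\varepsilon\le1/2$, and suppose that*

$$t^2P(F>t)\le a^2e^{-4/\varepsilon^2}\qquad\text{for all }t\ge\varepsilon^2a\sqrt{n/K}.\tag{3}$$

*Let $\mathcal F$ be any class with envelope $F$ and $\sigma<\infty$. For every $0<k\le K$, with probability at least $1-2e^{-k}$,*

$$\|\hat P_n-P\|_{\mathcal F}\le(1+2\varepsilon)E_n+\Big(\sqrt2\,\sigma+14\varepsilon(\sigma+a)\Big)\sqrt{\frac kn}.$$

The proof is in Appendix B. The idea is that, at confidence $e^{-k}$, at most $\varepsilon^2k$ samples are unusually large. The sum of their thresholds is at most $2\varepsilon a\sqrt{nk}$. Hence $\hat P_n$ stays close to the fixed truncation that would have been chosen with knowledge of $k$.

The weights depend on neither $k$ nor $\varepsilon$, and they depend on the class only through $F$. So Theorem 1 applies, with the same weights, to subclasses and to suitably normalized differences of losses.

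## 3 Distribution oblivious algorithms for risk minimization

We now turn Theorem 1 into a learning algorithm, and then ask how much any oracle-efficient learner could improve on it.

### 3.1 Algorithm

Fix any integers $1\le K_n\le n$ with $K_n=o(n)$, for example $K_n=\lceil n/\log(en)\rceil$.

> **Algorithm 1: Rank-truncated ERM**
> 1. Sort the samples in decreasing order of $F(X_i)$.
> 2. Compute the weights (2) with $a=1$ and $K=K_n$.
> 3. Output $\hat f\in\arg\min_{f\in\mathcal F}\sum_rw_rf(X_{[r]})$.

The weights are nonnegative, so the last step is a convex program whenever ERM with convex losses is one.

### 3.2 Performance evaluation

For a class $\mathcal G$, let

$$\Gamma_{n,\delta}(\mathcal G)=E_n(\mathcal G)+\sigma(\mathcal G)\sqrt{\frac{2\log(2/\delta)}n}.$$

**Theorem 2.** *Let $F$ satisfy **C2**, and let $\mathcal G$ be a class with envelope $F$ that satisfies **C1**. For every $\epsilon>0$ there is an $n^*$ such that, for all $n\ge n^*$ and all $\delta\in[2e^{-K_n},1)$, the weights of Algorithm 1 satisfy*

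$$\Pr\Big(\|\hat P_n-P\|_{\mathcal G}>(1+\epsilon)\Gamma_{n,\delta}(\mathcal G)\Big)\le\delta .$$

*The threshold $n^*$ depends only on $\epsilon$, $(K_n)$, $\sigma(\mathcal G)$ and the law of $F(X)$.*

*Consequently, for all large $n$ and all such $\delta$, each of the following holds with probability at least $1-\delta$:*

* *$\mathcal E(\hat f)\le2(1+\epsilon)\Gamma_{n,\delta}(\mathcal F)$, if $\mathcal F$ satisfies **C1**;*
* *$\mathcal E(\hat f)\le(1+\epsilon)\Gamma_{n,\delta}(\mathcal F-f^*)$, if $f^*$ minimizes the risk and $\mathcal F-f^*$ satisfies **C1**.*

Next, consider losses $\ell_\theta(x)$ that are convex in $\theta$, where $\theta$ ranges over a convex subset of a separable normed space. Suppose that $|\ell_\theta(x)-\ell_{\theta'}(x)|\le F(x)\|\theta-\theta'\|$. We run Algorithm 1 with this $F$, and call the output $\hat\theta$.

**Theorem 3.** *Let $F$ satisfy **C2**. Suppose that, for some $\kappa,r_0>0$, we have $P(\ell_\theta-\ell_{\theta^*})\ge\kappa\|\theta-\theta^*\|^2$ whenever $\|\theta-\theta^*\|\le r_0$. Suppose also that*

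$$\mathcal G=\Big\{\frac{\ell_\theta-\ell_{\theta^*}}{\|\theta-\theta^*\|}:0<\|\theta-\theta^*\|\le r_0\Big\}$$

*satisfies **C1**, and that $E_n(\mathcal G)\to0$. Then for every $\epsilon>0$, all large $n$ and all $\delta\in[2e^{-K_n},1)$, with probability at least $1-\delta$,*

$$P(\ell_{\hat\theta}-\ell_{\theta^*})\le(1+\epsilon)^2\,\Gamma_{n,\delta}(\mathcal G)^2/\kappa .$$

Both theorems are proved in Appendix C. We make three observations about them.

First, for a Donsker class with bounded means and $\sigma>0$, Theorem 2 gives

$$\sqrt n\,\|\hat P_n-P\|_{\mathcal F}\le(1+o(1))\Big(\mathbb E\|G\|_{\mathcal F}+\sigma\sqrt{2\log(2/\delta)}\Big)$$

with probability $1-\delta$, where the $o(1)$ is uniform in $\delta\ge2e^{-K_n}$. This is the concentration inequality of the limiting Gaussian process. The central limit theorem alone therefore suffices for cheap sub-Gaussian learning. The constant $\sqrt2$ cannot be lowered even for a single Gaussian mean [5].

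Second, no oblivious estimator extends the uniform bound to $\delta=e^{-cn}$. To see this, let $P$ be a Pareto law with finite variance, fix any $\Delta>0$, and put $P^{(t)}=(1-\Delta/t)P+(\Delta/t)P(\cdot\mid X>t)$. As $t\to\infty$, the mean of $P^{(t)}$ exceeds that of $P$ by at least $\Delta-o(1)$, while

$$\mathrm{KL}(P^{(t)}\|P)\le(\Delta/t)\log\frac1{P(X>t)}\to0 .$$

By the standard change of measure, an estimator that is consistent under every $P^{(t)}$ errs under $P$ by more than $\Delta/2$ with probability $e^{-o(n)}$.

Finally, as in [12], the guarantee begins only at $n^*$. One might attribute this entirely to obliviousness. We show next that oracle-efficient learners face a burn-in even when they are given all the parameters.

### 3.3 The non-oblivious setting

Fix $\sigma>0$ and a nonincreasing right-continuous function $H:[0,\infty)\to[0,1]$. Let $\mathcal I(\sigma,H)$ be the family of instances with $\sigma(\mathcal F)\le\sigma$ and $P(F>t)\le H(t)$ for all $t$. An instance includes the oracle's rule for breaking ties. The learner now knows $\sigma$, $H$ and $k=\log(2/\delta)$. The relevant quantity is

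$$T=\min_{u\ge0}\Big\{\frac{uk}n+\sigma\sqrt{H(u)}\Big\}.\tag{4}$$

**Theorem 4.** *Suppose that $k\le n/8$ and $T\le\sigma/2$, and let $u$ attain (4). On every instance in $\mathcal I(\sigma,H)$, ERM on the samples with $F(X_i)\le u$ satisfies, with probability at least $1-2e^{-k}$,*

$$\mathcal E(\hat f)\le8E_n+6\sigma\sqrt{k/n}+36\,T .$$

The term $T$ is absent from (1), so a learner that can inspect the whole class does not pay it. Our main lower bound shows that oracle-efficient learners do.

**Theorem 5.** *Let $L=\log(2Q(n+1))$. Suppose that $\lambda\ge e$ satisfies*

$$T\ge\lambda\sigma\sqrt{k/n}\qquad\text{and}\qquad k\ge16L\log\lambda .$$

*For every $Q$-call learner there is an instance in $\mathcal I(\sigma,H)$, with $\mathcal F$ convex and uniformly bounded, such that*

$$E_n\le\lambda\sigma\sqrt{\frac Ln}\qquad\text{and}\qquad\Pr\Big(\mathcal E(\hat f)\ge\frac{\lambda}{128\log\lambda}\,\sigma\sqrt{\frac kn}\Big)>2e^{-k}.$$

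With the largest admissible choice $\lambda=T/(\sigma\sqrt{k/n})$, the lower bound is $T/(128\log\lambda)$, while $E_n\le T\sqrt{L/k}$. So when $L\ll k/\log^2\lambda$, the additional term in Theorem 4 is optimal up to a factor of order $\log\lambda$.

**Corollary 1.** *For every $C>0$ there is a $c>0$ with the following property. Let $0<k\le cn$. Suppose that a $Q$-call learner satisfies $\mathcal E(\hat f)\le C(E_n+\sigma\sqrt{k/n})$, with probability at least $1-2e^{-k}$, on every instance with $\sigma(\mathcal F)\le\sigma$. Then*

$$Q\ge\frac{e^{ck}}{2(n+1)} .$$

These results are proved in Appendix D. In the hard instance, a few rare losses cancel the empirical advantage of the best hypothesis. The rest of the class has small complexity, but it is rich enough to answer every call that does not locate those rare losses.

## 4 Worked Examples

We illustrate the results in three settings. The examples are analytical, and no simulations are reported.

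**The length of the burn-in.** Suppose that $\sigma$ is known and $PF^p\le B^p$, where $p>2$ and $B\ge\sigma$. Take $\varepsilon=1/2$ and $a=e^8\sigma$ in Theorem 1. By Markov's inequality, (3) holds once

$$n\ge K\,(B/\sigma)^{2p/(p-2)}.\tag{5}$$

One call then attains (1), with an absolute constant, at all levels $k\le K$.

Conversely, let $H(t)=\min(1,(B/t)^p)$ and $k=K$. Splitting the minimum in (4) at $t=\lambda\sigma\sqrt{n/K}$ shows that $T\ge\lambda\sigma\sqrt{K/n}$ whenever $H(t)\ge\lambda^2K/n$. This is the case when

$$\lambda^2K\le n\le\lambda^{-2(p+2)/(p-2)}\,K\,(B/\sigma)^{2p/(p-2)} .$$

The envelope of the hard instance has a single nonzero value, so it also obeys $PF^p\le B^p$. Taking $\lambda$ to be a large constant, we see that (5) is optimal up to a constant factor among learners with $\log(nQ)=o(K)$.

**A polynomial gap.** Suppose that $\sigma=1$, $PF^2\le d$ and $E_n\le\sqrt{d/n}$, as for a typical $d$-dimensional problem. Here $T=\min(1,2d^{1/4}\sqrt{k/n})$. Take $k=d$ and $n=d^2$, with $d$ large. The benchmark (1) is then $O(n^{-1/4})$, and Theorem 4 gives $O(n^{-1/8})$ with one call. By Theorem 5 with $\lambda=d^{1/4}$, every learner making polynomially many calls has worst-case error $\Omega(n^{-1/8}/\log n)$ at this confidence level.

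**Mean–CVaR portfolios.** Consider the objective of [12], namely $\xi_1$ times the mean plus $\xi_2$ times the CVaR at level $\alpha$, for the portfolio loss $\langle\theta,X\rangle$ with $\theta$ in the simplex. By [20], this is risk minimization over $(\theta,v)$ with the convex loss

$$\xi_1\langle\theta,x\rangle+\xi_2\Big(v+\frac{(\langle\theta,x\rangle-v)_+}{1-\alpha}\Big).$$

We may take $F(x)=(\xi_1+2\xi_2/(1-\alpha))(1+\|x\|)$. Algorithm 1 is then a sort followed by one linear program. The class $\mathcal G$ of Theorem 3 is VC-subgraph, so $E_n(\mathcal G)=O(n^{-1/2})$ whenever $\mathbb E\|X\|^2<\infty$ [21, Theorems 2.6.7 and 2.14.1]. Under **C1** and quadratic growth at the optimum, the excess risk is $O(\log(2/\delta)/n)$ for all large $n$ and all $\delta\ge2e^{-K_n}$.

## 5 Concluding Remarks

In the ERM oracle model, the question of Devroye et al. has a two-part answer. For each fixed Donsker problem with bounded risks, one reweighted ERM is eventually sub-Gaussian at all confidence levels down to a prescribed $e^{-o(n)}$, with no prior knowledge. Uniformly over problems, the same guarantee needs exponentially many calls in $\log(1/\delta)$, up to a factor of order $n$. The tail of the envelope determines where one regime ends and the other begins.

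Some limitations remain. The lower bound concerns black-box access, and does not rule out algorithms that exploit the structure of a particular class. Theorems 4 and 5 differ by a factor of order $\log\lambda$. Lastly, (3) makes the burn-in for constants very close to the Gaussian ones large, and we have not optimized this dependence.

## A Concentration at a Fixed Truncation Level (Proof of Lemma 1)

We use the following form of Talagrand's inequality.

**Bousquet's inequality [3].** Let $\mathcal H$ be a countable class with $Ph=0$, $|h|\le U$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal H$. Let $Z=\sup_h|\sum_ih(X_i)|$. With probability at least $1-e^{-k}$,

$$Z\le\mathbb EZ+\sqrt{2k(n\sigma^2+2U\,\mathbb EZ)}+Uk/3 .$$

Since $2\sqrt{kU\,\mathbb EZ}\le\gamma\,\mathbb EZ+kU/\gamma$, for $\gamma\le1$ this implies

$$Z\le(1+\gamma)\mathbb EZ+\sigma\sqrt{2kn}+\frac{4Uk}{3\gamma}.\tag{6}$$

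Put $\beta=\sigma\sqrt{p_u}$. For $f\in\mathcal F$, let $g=f-Pf$ and $g^u=g\,\mathbf 1\{F\le u\}$. We apply (6) to the functions $g^u-Pg^u$. Their variances are at most $Pg^2\le\sigma^2$.

**Bounding the bias and the range.** By the Cauchy–Schwarz inequality, $|Pg^u|=|P(g\mathbf 1\{F>u\})|\le\beta$. Also $(1-p_u)Pf=P(f\mathbf 1\{F\le u\})-Pg^u$. Since $p_u\le1/2$, we get

$$|Pf|\le u+2\beta,\qquad|g^u|\le2u+2\beta.\tag{7}$$

Thus we may take $U=2u+3\beta$.

**Bounding the expectation.** Let $m_g=\mathbb E[g(X)\mid F(X)>u]$, with $m_g=0$ if $p_u=0$. Then $p_u|m_g|\le\beta$. Let $\mathcal A$ be the $\sigma$-field that records which samples have $F(X_i)\le u$, together with the values of those samples. We have

$$\mathbb E[g(X_i)\mid\mathcal A]=g^u(X_i)+m_g\mathbf 1\{F(X_i)>u\}.$$

Jensen's inequality gives $\mathbb E\sup_f|\sum_ig^u(X_i)|\le nE_n+n\beta$. Hence $\mathbb EZ\le n(E_n+2\beta)$.

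Finally, $S_u\le Z/n+\beta$. Using (6) and $k\le n$,

$$S_u\le(1+\gamma)E_n+\sigma\sqrt{\frac{2k}n}+5\beta+\frac{8uk}{3\gamma n}+\frac{4\beta}\gamma .$$

This implies the lemma. ∎

## B Concentration under Rank Truncation (Proof of Theorem 1)

Fix $k\in(0,K]$, and set

$$x=\sqrt{k/n},\qquad j=\lfloor\varepsilon^2k\rfloor,\qquad u=\varepsilon^2a/x,\qquad\eta=e^{-4/\varepsilon^2},\qquad\zeta=e\eta/\varepsilon^6 .$$

Note that $j<K$. Writing $y=\varepsilon^{-2}\ge4$, the inequalities $y\le e^y$ and $3ey^3\le e^{3y}$ give

$$\eta\le\varepsilon^8,\qquad\zeta\le\tfrac13e^{-1/\varepsilon^2}.$$

Condition (3) applies at $u$ and at every $\tau_r$. In particular,

$$p_u\le\eta k/(\varepsilon^4n)\le\varepsilon^4x^2,\qquad\beta:=\sigma\sqrt{p_u}\le\varepsilon^2\sigma x .$$

**Few samples are large.** A union bound over sets of $r$ samples shows that

$$\Pr(F(X_{[r]})>t)\le\big(enP(F>t)/r\big)^r .$$

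Since $j+1>\varepsilon^2k$, it follows that $\Pr(F(X_{[j+1]})>u)\le\zeta^{j+1}$. For $r\le K$, it also follows that $\Pr(F(X_{[r]})>\tau_r)\le(e\eta)^r\le\zeta^r$. If $F(X_{[K]})\le\tau_K$, then $F(X_{[r]})\le\tau_r$ for all $r>K$ as well. Therefore the event

$$A=\{F(X_{[r]})\le\min(u,\tau_r)\text{ for all }r>j\}$$

satisfies

$$\Pr(A^c)\le3\zeta^{j+1}\le e^{-(j+1)/\varepsilon^2}\le e^{-k}.$$

**Comparison with the fixed level.** Let $g=f-Pf$, and consider $w_rg(X_{[r]})-g^u(X_{[r]})$. On $A$, this difference vanishes for $r>j$. For $r\le j$, we use (7) in two cases.

* If $F(X_{[r]})>u$, its absolute value is at most $w_rF(X_{[r]})+|Pf|\le\tau_r+u+2\beta$.
* Otherwise, its absolute value is $(1-w_r)|g^u(X_{[r]})|\le2u+2\beta$.

Since $\sum_{r\le j}\tau_r\le2a\sqrt{nj}$, on $A$ we have

$$\sup_f\Big|\frac1n\sum_rw_rg(X_{[r]})\Big|\le S_u+2a\sqrt{\frac jn}+\frac{2j(u+\beta)}n\le S_u+\Big(\frac94a+\frac14\sigma\Big)\varepsilon x .$$

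Lemma 1 with $\gamma=\varepsilon$ shows that, with probability at least $1-e^{-k}$,

$$S_u\le(1+\varepsilon)E_n+\sqrt2\,\sigma x+(3a+9\sigma)\varepsilon x .$$

**Normalization.** On $A$ we have $\sum_rw_r\ge n-j\ge(1-\varepsilon^2)n$. Moreover, $(\hat P_n-P)f=\sum_rw_rg(X_{[r]})/\sum_rw_r$. So, with probability at least $1-2e^{-k}$,

$$\|\hat P_n-P\|_{\mathcal F}\le\frac{(1+\varepsilon)E_n+\sqrt2\,\sigma x+(\frac{21}4a+\frac{37}4\sigma)\varepsilon x}{1-\varepsilon^2}.$$

For $\varepsilon\le1/2$, we have $1/(1-\varepsilon)\le1+2\varepsilon$ and $1/(1-\varepsilon^2)\le1+2\varepsilon/3\le4/3$. The right side is therefore at most

$$(1+2\varepsilon)E_n+\sqrt2\,\sigma x+(7a+14\sigma)\varepsilon x .\qquad∎$$

## C Error Bounds for Rank-Truncated ERM (Proofs of Theorems 2 and 3)

### C.1 Proof of Theorem 2

Write $\sigma=\sigma(\mathcal G)$. Choose $\varepsilon\in(0,1/2]$ with $2\varepsilon\le\epsilon$ and $14\varepsilon(\sigma+1)\le\sqrt2\,\epsilon\sigma$. Since $n/K_n\to\infty$, condition **C2** implies (3), with $a=1$, for all large $n$. Theorem 1 with $k=\log(2/\delta)$ now gives the uniform bound.

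For every $f\in\mathcal F$ we have $\hat P_n\hat f\le\hat P_nf$. Hence

$$P\hat f-Pf\le(P-\hat P_n)(\hat f-f).$$

Taking $\mathcal G=\mathcal F$ gives the first risk bound. Taking $\mathcal G=(\mathcal F-f^*)/2$, which also has envelope $F$, gives the second. ∎

### C.2 Proof of Theorem 3

The class $\mathcal G$ has envelope $F$. Let $D=\|\hat P_n-P\|_{\mathcal G}$. By Theorem 2, $D\le(1+\epsilon)\Gamma_{n,\delta}(\mathcal G)$ with probability at least $1-\delta$. This bound tends to zero uniformly over the allowed $\delta$. So for large $n$, we have $D<\kappa r_0$ on that event.

Consider any $\theta$ with $r=\|\theta-\theta^*\|\le r_0$ and $\hat P_n(\ell_\theta-\ell_{\theta^*})\le0$. It satisfies

$$\kappa r^2\le P(\ell_\theta-\ell_{\theta^*})\le Dr.\tag{8}$$

Suppose that $\|\hat\theta-\theta^*\|>r_0$. By convexity, (8) applies to the point at distance $r_0$ from $\theta^*$ on the segment to $\hat\theta$. This contradicts $D<\kappa r_0$. So (8) applies to $\hat\theta$ itself, which gives $r\le D/\kappa$ and an excess risk of at most $D^2/\kappa$. ∎

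## D Bounds for Non-oblivious Algorithms

### D.1 Proof of Theorem 4

Since $T\le\sigma/2$, we have $p_u\le H(u)\le1/4$. By Hoeffding's inequality, at least $n/2$ samples are retained, except with probability $e^{-n/8}\le e^{-k}$. On that event, the empirical measure of the retained samples is within $2S_u$ of $P$, uniformly over $\mathcal F$. Thus $\mathcal E(\hat f)\le4S_u$. Lemma 1 with $\gamma=1$ completes the proof. ∎

### D.2 Proof of Theorem 5

**Parameters.** Set

$$u=\frac{\lambda\sigma}2\sqrt{\frac nk},\qquad s=\Big\lfloor\frac k{8\log\lambda}\Big\rfloor,\qquad\rho=\frac1{\lceil\lambda^2\rceil},\qquad M=\frac s\rho .$$

The assumptions give $1\le L\le k/(16\log\lambda)\le s\le k/8$. By (4),

$$\sigma\sqrt{H(u)}\ge T-\frac{uk}n\ge\frac{\lambda\sigma}2\sqrt{\frac kn}.$$

Therefore

$$\frac Mn\le\frac{2\lambda^2s}n\le\frac{\lambda^2k}{4n}\le H(u)\le1.\tag{9}$$

**The decoy class.** The domain is $[0,1]$. For $y\in[-\rho,1-\rho]$, let $I(y)$ be the relative entropy of $\mathrm{Bernoulli}(\rho+y)$ with respect to $\mathrm{Bernoulli}(\rho)$. Let $\mathcal N$ consist of the functions $ug$ such that $g$ has finite support contained in $(0,1]$, takes values in $[-\rho,1-\rho]$, and satisfies

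$$\sum_xI(g(x))\le L .$$

This class is convex. For a call $c$, put $v(c)=\min_{f\in\mathcal N}\langle c,f\rangle$. The minimum is attained, by compactness on the support of $c$.

The next two lemmas show that $\mathcal N$ masks a random sparse function, and that it has small complexity.

**Lemma 2.** *Fix distinct $x_1,\dots,x_M\in(0,1]$ and a call $c$. Let $S$ be a uniformly random $s$-subset of $\{1,\dots,M\}$. Then*

$$\Pr\Big(u\sum_{i=1}^Mc(x_i)(\mathbf 1\{i\in S\}-\rho)<v(c)\Big)\le(M+1)e^{-L}.$$

*Proof.* First replace the indicators by independent $\mathrm{Bernoulli}(\rho)$ variables $\xi_i$, and call the resulting event $B$. Suppose that $\Pr(B)\ge e^{-L}$. Define $g(x_i)=\mathbb E[\xi_i\mid B]-\rho$, and $g=0$ elsewhere.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Applied to the law of $\xi$ given $B$, this yields

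$$\sum_iI(g(x_i))\le\log\frac1{\Pr(B)}\le L .$$

So $ug\in\mathcal N$. Averaging the inequality that defines $B$ gives $\langle c,ug\rangle<v(c)$, which is a contradiction. Hence $\Pr(B)<e^{-L}$.

The law of $S$ is obtained by conditioning on $\sum_i\xi_i=s$. Since $s=\rho M$ is the mode of this sum, the conditioning event has probability at least $1/(M+1)$. ∎

**Lemma 3.** *For $f\in\mathcal N$ and distinct points $x_1,\dots,x_m$,*

$$\sum_{i=1}^m|f(x_i)|\le u\big(\sqrt{2L\rho m}+2L\big).$$

*Proof.* We have $I(0)=I'(0)=0$ and $I''(y)\ge1/(\rho+y)$. Hence $I(y)\ge y^2/(2(\rho+|y|))$. Write $f=ug$ and $z=\sum_i|g(x_i)|$. The Cauchy–Schwarz inequality gives $z^2\le2L(\rho m+z)$, which implies the claim. ∎

**The instance.** Let $N$ be a large multiple of $\rho^{-2}$. Below, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. Draw $V_1,\dots,V_N$ independently and uniformly from $(0,1]$. They are almost surely distinct.

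Let $P$ put mass $1-M/n$ at $V_0=0$, and mass $M/(nN)$ at each $V_l$ with $l\ge1$. Define

$$f^*(V_l)=u\big(\mathbf 1\{l\le\rho^2N\}-\rho\big)\quad(1\le l\le N),\qquad f^*=0\text{ elsewhere}.$$

We call the points $V_l$ with $1\le l\le\rho^2N$ *marked*. Put

$$\mathcal F=\operatorname{conv}(\mathcal N\cup\{f^*\}),\qquad F(x)=u\,\mathbf 1\{x\ne0\}.$$

On a call $c$, the oracle returns $f^*$ if $\langle c,f^*\rangle<v(c)$. Otherwise it returns the minimizer over $\mathcal N$ of least Euclidean norm. In both cases the answer is a minimizer over $\mathcal F$.

**The instance is admissible.** By (9), $P(F>t)\le H(t)$ for all $t$. Since $\rho\le1/2$, direct calculation gives

$$Pf^*=-\frac{us}n(1-\rho)\le-\frac{us}{2n},\qquad P(f^*)^2\le\frac{2u^2\rho s}n\le\frac{\sigma^2}{16}.\tag{10}$$

Lemma 3 with $m=N$ shows that $\sup_{f\in\mathcal N}P|f|=o(1)$, and hence that $\sup_{f\in\mathcal N}Pf^2=o(1)$. By convexity, $\sigma(\mathcal F)\le\sigma$ for large $N$.

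The number of nonzero samples has mean $M$, and these samples are distinct with probability $1-o(1)$. Lemma 3 and Jensen's inequality give

$$E_n(\mathcal N)\le\frac un\big(\sqrt{2Ls}+2L\big)+o(1).$$

By (10), $\mathbb E|(P_n-P)f^*|\le u\sqrt s/n$. Taking a convex hull does not change $E_n$. Since $1\le L\le s\le k/8$, for large $N$ we obtain

$$E_n(\mathcal F)\le\frac{5u}n\sqrt{Ls}\le\lambda\sigma\sqrt{\frac Ln}.$$

These bounds hold for every choice of distinct $V_1,\dots,V_N$.

**A rare event.** Write $X_i=V_{J_i}$, where the indices $J_i$ are i.i.d. and independent of $V$. Let $W$ be the event that exactly $M$ indices are nonzero, that these indices are distinct, and that exactly $s$ of them are marked.

The first requirement has probability at least $1/(n+1)$, because $M$ is the mode of $\mathrm{Bin}(n,M/n)$. Given it, exactly $s$ indices are marked with probability

$$\binom Ms\rho^{2s}(1-\rho^2)^{M-s}\ge\rho^se^{-2\rho s}\ge(\rho/e)^s\ge\lambda^{-4s}\ge e^{-k/2}.$$

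Given both counts, the nonzero indices are distinct with probability at least $1/2$ when $N$ is large. Thus

$$\Pr(W)\ge\frac{e^{-k/2}}{2(n+1)} .$$

**The learner misses $f^*$.** Consider the *null run*, in which the learner has the same sample and random seed, but every call is answered by the least-norm minimizer over $\mathcal N$. Its calls and its output are functions of the sample and the seed alone.

Condition on $W$, the sample and the seed. Two facts hold under this conditioning:

* The marked samples form a uniformly random $s$-subset of the $M$ nonzero samples.
* The unsampled points $V_l$ are still uniformly distributed. Almost surely, none of them lies in the support of a call of the null run.

For each such call $c$, the quantity $\langle c,f^*\rangle$ therefore has the distribution considered in Lemma 2. With conditional probability at least $1-Q(M+1)e^{-L}\ge1/2$, every call of the null run satisfies $\langle c,f^*\rangle\ge v(c)$. On this event, induction over the calls shows that the real run coincides with the null run.

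Suppose that the common output $\hat f$ belongs to $\mathcal F$, since otherwise its excess risk is infinite. Then $\hat f$ has finite support, is bounded by $u$, and vanishes at $0$. It is determined by the sample and the seed, so almost surely it vanishes at every unsampled $V_l$. Hence $P\hat f\ge-uM^2/(nN)$. By (10), for large $N$,

$$\mathcal E(\hat f)\ge\frac{us}{4n}\ge\frac\lambda{128\log\lambda}\,\sigma\sqrt{\frac kn}.$$

Averaged over $V$, this failure has probability at least $e^{-k/2}/(4(n+1))$. That exceeds $2e^{-k}$, because $k\ge16$ and

$$8(n+1)\le4e^L\le4e^{k/16}<e^{k/2}.$$

So some fixed choice of distinct $V_1,\dots,V_N$ has failure probability greater than $2e^{-k}$. ∎

### D.3 Proof of Corollary 1

Choose $\lambda\ge e$ with $\lambda/(128\log\lambda)>2C$, and put $c=1/(16\lambda^2)$. Take $H\equiv1$. Then $T=\sigma\ge\lambda\sigma\sqrt{k/n}$, since $k\le cn$.

Suppose that $L\le ck$. Then $k\ge16L\log\lambda$, so Theorem 5 applies. It provides an instance with $E_n\le\sigma\sqrt{k/n}$ on which, with probability greater than $2e^{-k}$,

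$$\mathcal E(\hat f)>2C\sigma\sqrt{k/n}\ge C\big(E_n+\sigma\sqrt{k/n}\big).$$

This contradicts the assumed guarantee. Hence $\log(2Q(n+1))>ck$. ∎
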